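\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The Exact Price of Non-Monotone Learning Rates\\ for the Implicit Bias of Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full-batch Adam is known to maximize the $\ell_\infty$-margin on separable data when its learning rates are non-increasing, vanishing and not summable. We show that monotonicity cannot be dropped, and we determine exactly how much margin can be lost without it. For momentum parameters $\beta_1<\beta_2$, the worst-case fraction of the maximum margin is $\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}/(1-\beta_1)$, which is about $0.138$ at the default parameters. We also give a guarantee for each decaying cyclical schedule, and prove that it is exact whenever the cycle varies slowly. In particular, an arbitrarily small periodic ripple on the schedule $t^{-1/2}$ destroys margin maximization. Our examples are ordinary logistic regression problems, and they work for every initialization near the origin.
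\end{abstract}

\section{Introduction}

Adam \citep{kingma} is often described as a smoothed form of sign gradient descent. The study of \textit{implicit bias} gives this description a precise meaning. \citet{zhang} proved that on linearly separable data, full-batch Adam with $\beta_1\le\beta_2$ and no stability constant attains the maximum $\ell_\infty$-margin in the limit, as sign descent does. Their theorem requires the learning rates to vanish, to have an infinite sum, and to be non-increasing.

Sign descent does not need the last condition, because none of its updates exceeds one in absolute value. An update of Adam can exceed one, and monotonicity is used to show that the excess cancels over time \citep{xie}. Later work keeps this asymmetry. For example, \citet{gronicha} assume monotonicity for Adam but not for momentum steepest descent. The condition excludes cyclical schedules \citep{smith}, even when their amplitude decays to zero.

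One might expect it to be an artifact of the proof. As the steps vanish, the full-batch gradient changes more and more slowly, and every coordinate carrying a fixed fraction of the gradient receives an update close to $\pm1$. In this paper, we show that the remaining coordinates can oscillate in resonance with the schedule and change the limiting classifier. The following informal theorem summarizes our findings.

\begin{theorem}[Simplified version of the results in Section~\ref{sec:main}]\label{thm:informal}
Let $0\le\beta_1<\beta_2<1$. Consider the ratio of the limiting normalized $\ell_\infty$-margin of Adam to the maximum $\ell_\infty$-margin, for the logistic or the exponential loss.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Its infimum over separable data sets and over schedules with $\eta_t\to0$, $\sum_t\eta_t=\infty$ is
\begin{align*}
\frac1\alpha=\sqrt{\frac{(1-\beta_2)(\beta_2-\beta_1^2)}{\beta_2(1-\beta_1)^2}}<1 .
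\end{align*}
\item Fix $\eta_t=c_t(t+2)^{-a}$, where $a\in(0,1]$ and $c$ is positive, periodic and slowly varying. The infimum over separable data sets is $1/\Lambda(c)$, where $\Lambda(c)$ is the finite-dimensional maximum \eqref{eq:gain}. It equals one only when $c$ is constant.
\end{enumerate}
\end{theorem}

Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We construct examples that satisfy every hypothesis of the main theorem of \citet{zhang} except monotonicity, and on which its margin conclusion fails. They exist for all $\beta_1<\beta_2$. For $\eta_t=(1+\delta(-1)^t)/\sqrt{t+2}$ with any sufficiently small $\delta>0$, six dimensions suffice.
\item We prove matching guarantees. They show that, within the range $\beta_1\le\beta_2$, Adam maximizes the margin under all vanishing non-summable schedules if and only if $\beta_1=\beta_2$. At $(\beta_1,\beta_2)=(0.9,0.999)$, long cosine cycles between a peak and one tenth of it lose between $12\%$ and $14\%$ of the margin in the worst case. General schedules can lose $86\%$.
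\item We show that a fixed convex loss can make Adam generate, in a stable way, gradient sequences that are nearly the worst possible for a given schedule. Consequently, the gradient structure of logistic regression gives no improvement over the bound that holds for arbitrary bounded gradient sequences.
\end{itemize}

\noindent\textbf{Notation.} We write $x[k]$ for the $k$-th entry of a vector $x$. Products, quotients, roots and inequalities of vectors or sequences are entrywise. We identify $Q$-periodic real sequences with vectors in $\RR^Q$, and scalars with constant sequences. For a positive periodic $c$, we put $\la x\ra_c=\sum_tc_tx_t/\sum_tc_t$, with both sums over a common period. Finally, $S_t=\sum_{s=0}^{t-1}\eta_s$.

\section{Additional Related Work}

\textbf{Implicit bias of Adam.} Gradient descent maximizes the $\ell_2$-margin \citep{soudry}, and steepest descent maximizes the margin of its own norm \citep{gunasekar}. The result of \citet{zhang} has been extended to multiclass problems \citep{fan25} and, in continuous time, to smooth homogeneous models \citep{gronicha}. \citet{fan26} quantified the transition to the $\ell_2$ bias that a positive stability constant eventually causes \citep{wang}. The $\ell_\infty$ results for Adam in these papers all use non-increasing schedules.

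Two negative results are closest to ours. \citet{baek} showed that per-sample Adam can depart from the $\ell_\infty$ bias. \citet{gronichb} showed that the bias can fail for $L$-homogeneous models under schedules $t^{p}$ with $p>1/L-1/2$, which for linear models would require growing learning rates. Our examples are linear and full-batch, and their learning rates vanish.

\medskip\noindent\textbf{Updates and oscillations of Adam.} The bound $\alpha$ on a single update appears in \citet[Lemma 6.5]{zhang}, following \citet{zou}. \citet[Lemma 4.2]{xie} bounded the average update through the logarithm of the second moment, an idea that we also use. \citet{fernandez} studied the response of the update to drift in the gradient magnitude, and the special role of $\beta_1=\beta_2$. Periodic gradients go back to the counterexample of \citet{reddi}, where a changing loss supplies them. In our setting the loss is fixed, so Adam must produce them itself. Self-sustained oscillations at constant learning rate were studied by \citet{bock} and \citet{fong}.

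\section{Problem Settings}

Given data $\{(x_i,y_i)\}_{i=1}^n\subset\RR^d\times\{\pm1\}$, put $z_i=y_ix_i$ and
\begin{align*}
\cR(w)=\frac1n\sum_{i=1}^n\ell(\la w,z_i\ra),\qquad
\hat\gamma(w)=\min_i\frac{\la w,z_i\ra}{\|w\|_\infty},\qquad
\gamma=\max_{w\ne0}\hat\gamma(w),
\end{align*}
where $\ell(q)=\log(1+e^{-q})$ or $\ell(q)=e^{-q}$. We describe data sets by their points $z_i$. For both losses, $\log|\ell'|$ and $\log\ell''$ are $1$-Lipschitz.

We write Adam in terms of the negative gradient $g_t=-\nabla\cR(w_t)$. Starting from $w_0$ and $m_{-1}=v_{-1}=0$, it sets
\begin{align}\label{eq:adam}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad
w_{t+1}=w_t+\eta_tu_t,
\end{align}
where $u_t=m_t/\sqrt{v_t}$. As in \citet{zhang}, there is no stability constant. Throughout, $0\le\beta_1\le\beta_2<1$ and $\beta_2>0$. Define
\begin{align*}
\nu=\frac{\beta_1^2}{\beta_2},\qquad \kappa=\frac{1-\beta_1}{\sqrt{1-\beta_2}},\qquad \alpha=\frac{\kappa}{\sqrt{1-\nu}}.
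\end{align*}
Since $\nu\alpha^2+\kappa^2=\alpha^2$, the Cauchy--Schwarz inequality gives
\begin{align*}
\beta_1\alpha\sqrt v+(1-\beta_1)|g|\le\alpha\sqrt{\beta_2v+(1-\beta_2)g^2}.
\end{align*}
Thus every step preserves the condition $|m|\le\alpha\sqrt v$, and $\|u_t\|_\infty\le\alpha$. Note that $\alpha=1$ exactly when $\beta_1=\beta_2$.

\section{Main Results}\label{sec:main}

We begin with the assumptions.

\begin{assumption}\label{as:data}
The maximum margin $\gamma$ is positive, and no entry of $\nabla\cR(w_0)$ is zero.
\end{assumption}

\begin{assumption}\label{as:eta}
The learning rates are positive, $\eta_t\to0$, and $\sum_t\eta_t=\infty$.
\end{assumption}

These are Assumptions 4.1--4.3 of \citet{zhang} with monotonicity removed. The next assumption describes a decaying cyclical schedule.

\begin{assumption}\label{as:pattern}
We have $\eta_t=(1+o(1))c_t\bar\eta_t$, where $\bar\eta_t$ is positive and non-increasing, and the \emph{pattern} $c$ is a positive sequence with least period $P$.
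\end{assumption}

The factor $1+o(1)$ accommodates a finite warm-up as well as the usual bias correction. We call a pattern \emph{$\delta$-slow} if $|c_{t+1}/c_t-1|\le\delta$ for all $t$. For any given $\delta>0$, this class contains all sufficiently small ripples of any period. It also contains $c_t=f(t/P)$ for every continuous positive $1$-periodic $f$, once $P$ is large.

For a nonzero periodic scalar sequence $g$, the steady-state update of Adam is
\begin{align*}
U(g)=\frac{A_1g}{\sqrt{A_2(g^2)}},\qquad\text{where}\quad (A_ig)_t=(1-\beta_i)\sum_{j\ge0}\beta_i^jg_{t-j}.
\end{align*}
We define the \emph{gain} of the pattern $c$ by
\begin{align}\label{eq:gain}
\Lambda(c)=\max_{g\in\RR^P\setminus\{0\}}\la U(g)\ra_c .
\end{align}
The maximum exists because $U$ is continuous and invariant under positive scaling. Since $U(1)=1$ and $|U|\le\alpha$, we have $1\le\Lambda(c)\le\alpha$. Our first theorem is a guarantee for all data sets.

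\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:data} and~\ref{as:eta}, $\liminf_{t}\hat\gamma(w_t)\ge\gamma/\alpha$. If Assumption~\ref{as:pattern} also holds, then
\begin{align*}
\liminf_{t\to\infty}\hat\gamma(w_t)\ge\frac{\gamma}{\Lambda(c)}.
\end{align*}
\end{theorem}

The case $P=1$ recovers the margin convergence in \citet[Corollary 4.6]{zhang}, without their technical Assumption 4.4. Our main theorem shows that the constant $\Lambda(c)$ cannot be improved.

\begin{theorem}\label{thm:lower}
Let $\beta_1<\beta_2$. There is $\delta_*=\delta_*(\beta_1,\beta_2)>0$ with the following property. Let a positive schedule satisfy Assumption~\ref{as:pattern} with a nonconstant $\delta_*$-slow pattern $c$ and $\bar\eta_t=(t+2)^{-a}$, $a\in(0,1]$. For either loss and every $\eps>0$, there are a data set in dimension $d\le2P+2$ with $\gamma=1$ and a vector $w_\infty$ such that, for all $w_0$ in a neighborhood of the origin, Assumption~\ref{as:data} holds and
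\begin{align*}
\lim_{t\to\infty}\frac{w_t}{\|w_t\|_\infty}=w_\infty,\qquad \hat\gamma(w_\infty)\le\frac{1}{\Lambda(c)}+\eps .
\end{align*}
\end{theorem}

The schedule in Theorem~\ref{thm:lower} is fixed before the data are chosen, and $\delta_*$ does not depend on the period. Each such schedule is within constant factors of $(t+2)^{-a}$, so it satisfies Assumption 4.4 of \citet{zhang} by their Lemma C.1. Monotonicity is therefore the only hypothesis of their theorem that fails. We next describe the size of the gain.

\begin{proposition}\label{prop:gain}
Let $\beta_1<\beta_2$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every nonconstant pattern, $1<\Lambda(c)\le\sqrt P\,\|c\|_2/\|c\|_1$.
\item For every $\delta>0$, the supremum of $\Lambda(c)$ over $\delta$-slow patterns is $\alpha$.
\item Let $f$ be continuous, positive and $1$-periodic, with $\int_0^1f^2=1$. For $c_t=f(t/P)$,
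\begin{align*}
\liminf_{P\to\infty}\Lambda(c)\ge\frac{\int_0^1f\,\varphi(f)}{\int_0^1f},\qquad\text{where}\quad
\varphi(h)=\frac{1-\beta_1}{1-\beta_1\beta_2^{(h^2-1)/2}}\sqrt{\frac{1-\beta_2^{h^2}}{1-\beta_2}}.
\end{align*}
\end{enumerate}
\end{proposition}

For example, take $(\beta_1,\beta_2)=(0.9,0.999)$ and $c_t=0.55+0.45\cos(2\pi t/P)$. Then $1.14\le\Lambda(c)\le1.16$ for all large $P$. Appendix~\ref{app:gain} contains this calculation and the proof of the proposition. Combining the two theorems with part (ii) gives the worst case over all schedules.

\begin{corollary}\label{cor:alpha}
The infimum of $\liminf_t\hat\gamma(w_t)/\gamma$ over all instances satisfying Assumptions~\ref{as:data} and~\ref{as:eta} equals $1/\alpha$. For each $a\in(0,1]$, it is unchanged if we require $w_0=0$ and $\eta_t=\Theta(t^{-a})$.
\end{corollary}

At the default parameters $\alpha\approx7.27$. Thus the order of decay of a schedule does not determine the implicit bias. The constant $\alpha$, which bounds a single update, is also the best possible bound on the long-run speed of a coordinate.

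\section{Proof Sketch for Theorems~\ref{thm:upper} and~\ref{thm:lower}}\label{sec:sketch}

We reduce the two theorems to five lemmas, which are proved in full in Appendix~\ref{app:lemmas}. From Step 2 on, we assume $\beta_1<\beta_2$.

\medskip\noindent\textbf{Step 1. The un-normalized margin.} The descent argument of \citet{zhang} works without monotonicity if no rate is required.

\begin{lemma}\label{lem:margin}
Under Assumptions~\ref{as:data} and~\ref{as:eta}, $\cR(w_t)\to0$ and $\min_i\la w_t,z_i\ra\ge(\gamma-o(1))S_t$.
\end{lemma}

Hence margin can be lost only when some coordinate travels farther than $S_t$.

\medskip\noindent\textbf{Step 2. A sharp bound on the distance traveled.} Updates tend to exceed one while a gradient grows, and to fall below one while it decays. A coordinate gains speed if the growth coincides with the large learning rates. The next lemma shows that no bounded gradient sequence does this better than a $P$-periodic one. The reason is a hidden concavity of the recursion for $u_t^2$.

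\begin{lemma}\label{lem:speed}
Let Assumptions~\ref{as:eta} and~\ref{as:pattern} hold. For every bounded scalar sequence $g_t$ with $g_0\neq0$, the updates in \eqref{eq:adam} satisfy $\sum_{t<T}\eta_t|u_t|\le(\Lambda(c)+o(1))S_T$.
\end{lemma}

\noindent\textbf{Step 3. A stable oscillation.} We turn to the examples. For $M\in\RR^{N\times N}$ and $\lambda\in\RR^N$, consider the system
\begin{equation}\label{eq:track}
\begin{gathered}
g_{t+1}=g_t-c_tM(u_t-\lambda),\qquad u_t=m_t/\sqrt{v_t},\\
m_{t+1}=\beta_1m_t+(1-\beta_1)g_{t+1},\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)g_{t+1}^2,
\end{gathered}
\end{equation}
on states $(g,m,v)$ with $v>0$. When $M$ is symmetric positive definite, this is Adam on a quadratic whose minimizer moves by $c_t\lambda$ at step $t$.

A \emph{stable cycle} of $(M,\lambda)$ is a $2P$-periodic solution at which the Jacobian of the $2P$-step map has spectral radius below one. We seek a stable cycle with $\|\lambda\|_\infty>1$, so that Adam keeps up with a target that sign descent could not follow. Let $\cM$ be the closure, in each dimension, of the set of products $DH$ with $D$ positive diagonal and $H$ symmetric positive definite.

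\begin{lemma}\label{lem:osc}
There are a $2\times2$ matrix $M\in\cM$, a vector $\lambda$ and $\delta_*>0$, depending only on $\beta_1,\beta_2$, such that for every $\delta_*$-slow pattern, $(M,\lambda)$ has a stable cycle on which $g_t$ is not constant.
\end{lemma}

\noindent\textbf{Step 4. Shaping the oscillation.} The class $\cM$ allows us to append a coordinate that is driven by the existing ones and does not affect them. By appending coordinates repeatedly, we obtain gradient sequences that, together with the constants, span every $P$-periodic sequence. A last coordinate then receives a near-maximizer of \eqref{eq:gain} as its gradient.

\begin{lemma}\label{lem:shape}
Let $c$ be nonconstant and $\delta_*$-slow. For every $\eps>0$, there are $N\le2P+1$, a symmetric positive definite $H\in\RR^{N\times N}$ and $\lambda\in\RR^N$ with $\|\lambda\|_\infty\ge\Lambda(c)-\eps$ such that $(H,\lambda)$ has a stable cycle.
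\end{lemma}

\noindent\textbf{Step 5. From a cycle to a data set.} We add a coordinate $\tau$ that moves at unit speed and plays the role of time. Pairs of data points then pull the other coordinates toward a target near $\lambda\tau$. Finitely many further points lead Adam from the origin into the basin of the cycle, and become negligible afterwards.

\begin{lemma}\label{lem:embed}
Take a schedule as in Theorem~\ref{thm:lower}. Suppose that $H$ is symmetric positive definite and $(H,\lambda)$ has a stable cycle. For every $\eps>0$, there are $\lambda'$ with $\|\lambda'-\lambda\|_\infty\le\eps$ and a data set in $\RR\times\RR^N$ with the following properties. It contains the point $(1,0)$ and has $\gamma=1$. For all $w_0$ near the origin, Assumption~\ref{as:data} holds and the iterates $w_t=(\tau_t,\theta_t)$ satisfy $\tau_t\to\infty$ and $\theta_t-\lambda'\tau_t\to0$.
\end{lemma}

\noindent\textbf{Step 6. Completing the proofs.}

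\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:margin} and $\|w_t\|_\infty\le\|w_0\|_\infty+\alpha S_t$ give the first claim. If $\beta_1=\beta_2$, then $\Lambda(c)=\alpha=1$ and we are done. Otherwise, the gradients are bounded because $\cR(w_t)\to0$. Lemma~\ref{lem:speed}, applied to each coordinate, gives $\|w_t\|_\infty\le(\Lambda(c)+o(1))S_t$, and Lemma~\ref{lem:margin} yields the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemmas~\ref{lem:shape} and~\ref{lem:embed} with a small tolerance $\eps'$. The direction of $w_t$ converges to that of $(1,\lambda')$. Its normalized margin on the point $(1,0)$ is at most $1/\|\lambda'\|_\infty\le1/(\Lambda(c)-2\eps')$. This is at most $1/\Lambda(c)+\eps$ when $\eps'$ is small enough.
\end{proof}

\section{Conclusion and Future Work}

We have determined how much of the $\ell_\infty$ bias of Adam survives when the learning rates are not monotone. The worst-case fraction of the margin is $1/\alpha$ over all vanishing non-summable schedules, and $1/\Lambda(c)$ for a polynomially decaying schedule with a slowly varying pattern $c$.

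These are asymptotic worst-case statements. Our data sets depend on the schedule and contain repeated points, and we estimate neither their size nor $\delta_*$. For patterns with large jumps, Theorem~\ref{thm:upper} still holds, but we have not proved that it is sharp. Slow variation enters only through Lemma~\ref{lem:osc}, so one nonconstant stable cycle with $M\in\cM$ would settle any such pattern. It would also be interesting to know whether $\eta_{t+1}/\eta_t\to1$ can replace monotonicity.

\appendix

\section{Proofs for Section~\ref{sec:sketch}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:margin}}

Following \citet{zhang}, put $\cG_t=\frac1n\sum_ip_{i,t}$, where $p_{i,t}=|\ell'(\la w_t,z_i\ra)|$. Since $\|w_{t+1}-w_t\|_\infty\le\alpha\eta_t\to0$, we have $p_{i,t+1}/p_{i,t}\to1$. Applying Lemma~\ref{lem:ema} to each $p_{i,t}$ and each product $p_{i,t}p_{j,t}$ gives
\begin{align*}
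m_t=g_t+o(\cG_t),\qquad v_t=g_t^2+o(\cG_t^2),\qquad\text{and hence}\quad \sqrt{v_t}=|g_t|+o(\cG_t).
\end{align*}
As $u_t$ is bounded, $u_t|g_t|=m_t+o(\cG_t)=g_t+o(\cG_t)$. Multiplying by the signs of $g_t$ and summing yields $\la g_t,u_t\ra=\|g_t\|_1+o(\cG_t)$. Pairing $g_t$ with a maximum-margin vector shows that $\|g_t\|_1\ge\gamma\cG_t$. By Taylor's theorem and $\ell''\le|\ell'|$,
\begin{align*}
\cR(w_{t+1})\le\cR(w_t)-(\gamma-o(1))\eta_t\cG_t .
\end{align*}
Thus the loss is eventually decreasing and $\sum_t\eta_t\cG_t<\infty$, so $\cG_t\to0$ along a subsequence. Along it, every $\la w_t,z_i\ra$ tends to infinity. Eventual monotonicity then gives $\cR(w_t)\to0$ along the whole sequence, and consequently $\cG_t/\cR(w_t)\to1$. The last display now implies $\log\cR(w_t)\le-(\gamma-o(1))S_t$. The lemma follows from $\ell(\la w_t,z_i\ra)\le n\cR(w_t)$ and $\log\ell(q)=-q+o(1)$ as $q\to\infty$. \qed

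\subsection{Proof of Lemma~\ref{lem:speed}}

For $X,r\ge0$, define the continuous function
\begin{align*}
\Phi(X,r)=\max_{e^{-r}\le s\le1}\big(\sqrt{Xs}+\sqrt{1-s}\big)^2\le1+X .
\end{align*}
The maximum is attained at $s=\max\{e^{-r},X/(1+X)\}$. Put $X_t=u_t^2/\kappa^2$ and, for $t\ge1$, $r_t=\log(v_t/(\beta_2v_{t-1}))\ge0$. From \eqref{eq:adam} we get $|u_t|\le\sqrt{\nu e^{-r_t}}|u_{t-1}|+\kappa\sqrt{1-e^{-r_t}}$, with equality when all gradients are nonnegative. Therefore
\begin{align}\label{eq:phi}
X_t\le\Phi(\nu X_{t-1},r_t).
\end{align}

The key fact is that \emph{$\Phi$ is jointly concave}. Indeed,
\begin{align}\label{eq:inf}
\Phi(X,r)=\inf_{\xi>1}\Big\{\xi X+\xi-\frac{\xi(\xi-1)}{\xi-e^{-r}}\Big\},
\end{align}
and each function in braces is concave in $(X,r)$, because $1/(\xi-e^{-r})=\sum_{j\ge0}\xi^{-j-1}e^{-jr}$ is convex. To verify \eqref{eq:inf}, put $s=e^{-r}$ and rewrite the braces as $\xi X+1-s+s(1-s)/(\xi-s)$. For $X,r>0$, the minimizer over $\xi>s$ is $s+\sqrt{s(1-s)/X}$, with value $(\sqrt{Xs}+\sqrt{1-s})^2$. This minimizer is at least one exactly when $s\ge X/(1+X)$. Otherwise the infimum is $1+X$, approached as $\xi\downarrow1$. The cases $X=0$ and $r=0$ are immediate.

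Next we show that periodic solutions of the inequality \eqref{eq:phi} are dominated by actual updates.

\begin{lemma}\label{lem:realize}
Let $X,r$ be nonnegative $Q$-periodic sequences with $X_j\le\Phi(\nu X_{j-1},r_j)$ for all $j$ and $\sum_{j=1}^Qr_j\le Q\log(1/\beta_2)$. Then some nonzero $g\in\RR^Q$ satisfies $U(g)\ge\kappa\sqrt X$.
\end{lemma}

\begin{proof}
For $b\ge0$, consider the recursion $Y_j=\Phi(\nu Y_{j-1},r_j+b)$. In the variable $\sqrt Y$, each step is nondecreasing and $\sqrt\nu$-Lipschitz. Hence there is a unique periodic solution. It is continuous in $b$ and satisfies $X\le Y\le1/(1-\nu)$. The corresponding maximizers are
\begin{align*}
s_j=\max\Big\{e^{-r_j-b},\frac{\nu Y_{j-1}}{1+\nu Y_{j-1}}\Big\}.
\end{align*}
At $b=0$ we have $\prod_{j=1}^Qs_j\ge\beta_2^Q$. As $b\to\infty$, the upper limit of this product is at most $\nu^Q<\beta_2^Q$, because $\beta_1<\beta_2$. Choose $b$ so that the product equals $\beta_2^Q$.

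Then $v_0=1$ and $v_j=\beta_2v_{j-1}/s_j$ define a periodic sequence. Let $g_j=\sqrt{(1-s_j)v_j/(1-\beta_2)}$, so that $v=A_2(g^2)$. Both $U(g)/\kappa$ and $\sqrt Y$ are periodic solutions of the contracting recursion $y_j=\sqrt{\nu s_j}\,y_{j-1}+\sqrt{1-s_j}$, so they coincide.
\end{proof}

To prove Lemma~\ref{lem:speed}, put $\omega_k=\bar\eta_{kP}$ and $\Omega_K=\sum_{k<K}\omega_k\to\infty$. Define
\begin{align*}
\bar X_j=\frac1{\Omega_K}\sum_{k<K}\omega_kX_{kP+j}\quad(0\le j\le P),\qquad
\bar r_j=\frac1{\Omega_K}\sum_{k<K}\omega_kr_{kP+j}\quad(1\le j\le P).
\end{align*}
By \eqref{eq:phi} and concavity, $\bar X_j\le\Phi(\nu\bar X_{j-1},\bar r_j)$. Since $\omega_k$ is non-increasing, summation by parts gives
\begin{align*}
|\bar X_P-\bar X_0|\le\frac{\omega_0}{(1-\nu)\Omega_K},\qquad
\sum_{j=1}^P\bar r_j\le P\log\frac1{\beta_2}+\frac{\omega_0}{\Omega_K}\sup_t\log\frac{v_t}{v_0}.
\end{align*}
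Thus $(\bar X,\bar r)$ is bounded, and every limit point as $K\to\infty$ satisfies the hypotheses of Lemma~\ref{lem:realize} with $Q=P$. It follows that $\limsup_K\kappa\sum_{j=1}^Pc_j\bar X_j^{1/2}\le\Lambda(c)\sum_{j=1}^Pc_j$. Finally, monotonicity of $\bar\eta$ and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_{t=1}^{KP}c_t\bar\eta_t|u_t|\le\Omega_K\kappa\sum_{j=1}^Pc_j\bar X_j^{1/2},\qquad
\sum_{t=1}^{KP}c_t\bar\eta_t\ge(\Omega_K-\omega_0)\sum_{j=1}^Pc_j.
\end{align*}
Incomplete periods and the factor $1+o(1)$ in Assumption~\ref{as:pattern} contribute only $o(S_T)$. \qed

\subsection{Proof of Lemma~\ref{lem:osc}}

We first construct a stable $2$-periodic solution for $c\equiv1$. The first coordinate is placed at a period-doubling threshold, and the second drives it weakly. Define
\begin{align*}
\mu_i=\frac{1-\beta_i}{1+\beta_i},\qquad \sigma=\frac2{\mu_1-\mu_2},\qquad q=\frac{1-\mu_2^2}2+\mu_2(\mu_1-\mu_2).
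\end{align*}
Here $0<\mu_2<\mu_1\le1$, so $\sigma,q>0$. For small $\rho>0$, take
\begin{align*}
M=\begin{pmatrix}\sigma&\rho^2\\ \sigma&2\rho^2\end{pmatrix}
=\begin{pmatrix}\rho^2&0\\0&\sigma\end{pmatrix}\begin{pmatrix}\sigma/\rho^2&1\\1&2\rho^2/\sigma\end{pmatrix}\in\cM,\qquad
\lambda=\begin{pmatrix}1-q\rho^2\\0\end{pmatrix}.
\end{align*}

\noindent\textbf{Rescaling.} Write
\begin{align*}
g=(1+\rho x,\ \rho(x-b)),\qquad m=(1+\rho y,\ \rho\tilde m),\qquad v=(1+2\rho z,\ \rho^2\tilde v),
\end{align*}
and let $\tilde u=\tilde m/\sqrt{\tilde v}$. Then $u[2]=\tilde u$ and $u[1]=1+\rho(y-z)+\rho^2(\frac32z^2-yz)+O(\rho^3)$. With primes denoting the next state, \eqref{eq:track} becomes
\begin{align*}
x'&=x-\sigma(y-z)-\rho F, & b'&=b+\rho\tilde u,\\
y'&=\beta_1y+(1-\beta_1)x', & \tilde m'&=\beta_1\tilde m+(1-\beta_1)(x'-b'),\\
z'&=\beta_2z+(1-\beta_2)(x'+\rho x'^2/2), & \tilde v'&=\beta_2\tilde v+(1-\beta_2)(x'-b')^2,
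\end{align*}
where $F=\sigma(\frac32z^2-yz+q)+\tilde u+O(\rho)$. This map extends smoothly to $\rho=0$.

At $\rho=0$, the map on $(x,y,z)$ is linear with determinant $\beta_1\beta_2$. It has the eigenvectors $(1,1,1)$ and $(1,\mu_1,\mu_2)$ with eigenvalues $1$ and $-1$, so its third eigenvalue is $-\beta_1\beta_2$. Let $Z$ and $R$ be the coordinates along the first two eigenvectors in the eigenbasis. Set
\begin{align*}
I=x-\frac{\sigma y}{1-\beta_1}+\frac{\sigma z}{1-\beta_2},\qquad
J=-x+\frac{\sigma y}{1+\beta_1}-\frac{\sigma z}{1+\beta_2}.
\end{align*}
Direct substitution, using $\sigma(\mu_1-\mu_2)=2$, gives
\begin{align}\label{eq:IJ}
I'-I=\rho(\sigma x'^2/2-F),\qquad J'+J=-\rho(\sigma\mu_2x'^2/2+F).
\end{align}
So $I$ and $J$ are left eigenvectors at $\rho=0$. Evaluating them on the right eigenvectors gives $Z=kI$ with $k=\mu_1\mu_2/(1+\mu_1\mu_2)$, and $R=J/(\mu_1+\mu_2)$.

\medskip\noindent\textbf{Averaging.} We apply Lemma~\ref{lem:avg} to the two-step map, with slow variables $(Z,R,b)$. The fast variables are the third eigen-coordinate, $\tilde m$ and $\tilde v$. At $\rho=0$ their Jacobian is triangular, with eigenvalues $\beta_1^2\beta_2^2$, $\beta_1^2$ and $\beta_2^2$. For $R>0$, their fixed point corresponds to the orbit
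\begin{align*}
(x_t,y_t,z_t)=Z(1,1,1)+(-1)^tR(1,\mu_1,\mu_2),\qquad
\tilde u_t=\frac{\vartheta+(-1)^t\mu_1}{\sqrt{1+\vartheta^2+2(-1)^t\mu_2\vartheta}},
\end{align*}
where $\vartheta=(Z-b)/R$. With $\chi=1-\mu_1\mu_2>0$, we have
\begin{align*}
u_+(\vartheta):=\frac{\tilde u_0+\tilde u_1}2=\chi\vartheta+O(\vartheta^2),\qquad
u_-(\vartheta):=\frac{\tilde u_0-\tilde u_1}2=\mu_1+O(\vartheta^2).
\end{align*}
On this orbit, $x_{t+1}^2=Z^2+R^2-2(-1)^tZR$ and
\begin{align*}
\tfrac32z_t^2-y_tz_t=\tfrac12Z^2+(\tfrac32\mu_2^2-\mu_1\mu_2)R^2+(-1)^t(2\mu_2-\mu_1)ZR.
\end{align*}
Insert these into \eqref{eq:IJ} for $t=0,1$, and use $J_2-J_0=(J_2+J_1)-(J_1+J_0)$. The averaged field for $(Z,R,b)$ is twice
\begin{align*}
\Big(k\big[\sigma q(R^2-1)-u_+(\vartheta)\big],\quad \frac{u_-(\vartheta)-2ZR}{\mu_1+\mu_2},\quad u_+(\vartheta)\Big).
\end{align*}
This field vanishes at $(\mu_1/2,1,\mu_1/2)$, where its Jacobian is
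\begin{align*}
\begin{pmatrix}-k\chi&k_1&k\chi\\-k_2&-k_3&0\\ \chi&0&-\chi\end{pmatrix},\qquad
k_1=2k\sigma q,\quad k_2=\frac2{\mu_1+\mu_2},\quad k_3=\frac{\mu_1}{\mu_1+\mu_2}.
\end{align*}
The characteristic polynomial is
\begin{align*}
\zeta^3+\big(k_3+(1+k)\chi\big)\zeta^2+\big(k_3(1+k)\chi+k_1k_2\big)\zeta+k_1k_2\chi .
\end{align*}
All coefficients are positive, and the product of the middle two exceeds the last. By the Routh--Hurwitz criterion, all roots have negative real part. Lemma~\ref{lem:avg} gives a stable $2$-periodic solution with $g_t[2]=\rho((-1)^t+o(1))$ as $\rho\to0$. Fix a small $\rho$ for which these signs alternate.

\medskip\noindent\textbf{Slow patterns.} Let $\mathcal T$ be the one-step map for $c\equiv1$. In a suitable norm, there is a closed ball around the fixed point of $\mathcal T^2$ on which the derivative of $\mathcal T^2$ has norm bounded by a constant below one. Shrink the ball so that $g[2]>0$ on it and $g[2]<0$ on its image under $\mathcal T$.

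Put $\mathcal S_s(g,m,v)=(sg,sm,s^2v)$. For a general pattern, the rescaled state $\mathcal S_{1/c_t}(g_t,m_t,v_t)$ evolves by $\mathcal S_{c_t/c_{t+1}}\circ\mathcal T$. If $c$ is $\delta_*$-slow, each composition of two consecutive such maps is $O(\delta_*)$-close to $\mathcal T^2$ in $C^1$ on the ball. For small $\delta_*$, it is therefore a contraction of the ball into itself. The composition of $P$ of these contractions has a fixed point. This fixed point gives a stable cycle on which $g_t[2]$ alternates in sign. \qed

\subsection{Proof of Lemma~\ref{lem:shape}}

Given a stable cycle in dimension $N$, let $W\subseteq\RR^{2P}$ be the span of the constant sequence and the $N$ sequences $(g_t[k])_t$. For nonconstant $x\in W$, define
\begin{align*}
\psi_x(E)=\la U(x+E)\ra_c,\qquad E\in\RR .
\end{align*}
The map $E\mapsto U(x+E)$ is real analytic, and $\psi_x(E)\to\pm1$ as $E\to\pm\infty$. In particular, $\psi_x'>0$ on some open interval.

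\medskip\noindent\textbf{Appending a coordinate.} Let $(M,\lambda)$ have a stable cycle, with $M\in\cM$. Suppose that $\psi_x'(E)>0$, and write $x_t+E=\la b,g_t\ra+e_*$ along the cycle. For $\rho>0$, consider
\begin{align*}
M_\rho=\begin{pmatrix}M&0\\ b^\top M&\rho\end{pmatrix},\qquad \lambda_+=\begin{pmatrix}\lambda\\ \psi_x(E)\end{pmatrix}.
\end{align*}
Then $M_\rho\in\cM$. Indeed, for any vector $p$ and any product $DH$,
\begin{align*}
\begin{pmatrix}DH&0\\p^\top&\rho\end{pmatrix}=\lim_{s\downarrow0}\begin{pmatrix}D&0\\0&1/s\end{pmatrix}\begin{pmatrix}H&sp\\sp^\top&s\rho\end{pmatrix},
\end{align*}
the last matrix is positive definite for small $s$, and $\cM$ is closed.

In the enlarged system, the first $N$ coordinates evolve as before. The variable $e_t=g_t[N+1]-\sum_{k\le N}b[k]g_t[k]$ obeys
\begin{align}\label{eq:e}
e_{t+1}-e_t=-\rho c_t\big(u_t[N+1]-\psi_x(E)\big).
\end{align}
Apply Lemma~\ref{lem:avg} to the $2P$-step map, with slow variable $e$. The fast variables are the old state and the two new moments. Their Jacobian is block triangular with spectral radius below one. The averaged field is $-(\sum_{t<2P}c_t)\big(\psi_x(E+e-e_*)-\psi_x(E)\big)$, which has a zero with negative derivative at $e_*$. Hence, for all small $\rho$, the pair $(M_\rho,\lambda_+)$ has a stable cycle extending the old one. Its last gradient sequence tends to $x+E$ as $\rho\to0$.

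Start from the cycle of Lemma~\ref{lem:osc}, for which $\dim W\ge2$. Append a coordinate whenever some extension of this kind enlarges $W$. After at most $2P-2$ steps we reach a cycle, with $N\le2P$, for which no such extension enlarges $W$. We claim that this $W$ contains every $P$-periodic sequence.

\medskip\noindent\textbf{The space of updates.} Let $(Lx)_t=x_{t-1}$ and $\Delta=L^{-1}-\mathrm{Id}$, and define
\begin{align*}
V=\{u\in\RR^{2P}:\ c\,(u-\la u\ra_c)\in\Delta W\}.
\end{align*}
Both $\Delta$ and $u\mapsto c\,(u-\la u\ra_c)$ map $\RR^{2P}$ onto the zero-sum sequences, with the constants as kernel. Thus $V$ contains the constants and $\dim V=\dim W$.

In every further extension, $e$ belongs to $W$. By \eqref{eq:e}, the new update sequence then belongs to $V$. Letting $\rho\to0$ shows that $U(x+E)\in V$ whenever $\psi_x'(E)>0$. By analyticity, $U(x+E)\in V$ for all $E\in\RR$ and all nonconstant $x\in W$.

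We now separate the entries of $U(x+E)$ by their complex singularities, a device familiar from the identifiability of neural networks \citep{fefferman}. We have
\begin{align*}
U(x+E)_t=\frac{E+(A_1x)_t}{\sqrt{p_t(E)}},\qquad p_t(E)=E^2+2E(A_2x)_t+(A_2(x^2))_t .
\end{align*}
Each $p_t$ is positive on $\RR$, because $x$ is nonconstant and $\beta_2>0$. Its roots are therefore a pair of distinct complex conjugates, and different polynomials $p_t$ have no common root. Group the indices $t$ into classes $C$ with a common polynomial $p_C$. If a linear functional $\phi$ vanishes on $V$, then
\begin{align*}
\sum_C\frac{\phi(\mathbf 1_C)E+\phi(\mathbf 1_C\,A_1x)}{\sqrt{p_C(E)}}=0\qquad\text{for all }E\in\RR.
\end{align*}
Analytic continuation around one root of $p_C$ changes the sign of that term alone, so each numerator vanishes identically. Hence $\mathbf 1_C\in V$ and $\mathbf 1_C\,A_1x\in V$ for every class. Summing over the classes gives $A_1x\in V$. Moreover, $A_2x$ is constant on each class. Therefore
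\begin{align}\label{eq:level}
A_2x\text{ and the indicators of all its level sets belong to }V.
\end{align}

\noindent\textbf{Identifying $W$.} The operators $A_i=(1-\beta_i)(\mathrm{Id}-\beta_iL)^{-1}$ are invertible, so comparing dimensions gives $A_1W=A_2W=V$. For $u\in V$, both $u-\beta_1Lu$ and $u-\beta_2Lu$ thus lie in $W$. Since $\beta_1\ne\beta_2$, so do $u$ and $Lu$. We conclude that $V=W=LW$.

Choose $w\in W$ that takes different values at every pair of indices separated by some element of $W$. This only requires avoiding finitely many proper subspaces. We have $w=A_2x$ for a nonconstant $x\in W$. By \eqref{eq:level}, $W$ consists of exactly those sequences that are constant on the level sets of $w$.

Let $C$ be one of these level sets. Since $\mathbf 1_C\in V$,
\begin{align*}
c\,(\mathbf 1_C-\la\mathbf 1_C\ra_c)\in\Delta W\subseteq W.
\end{align*}
The second factor is nowhere zero and is constant on level sets, so $c\in W$. By shift invariance, every shift of $c$ lies in $W$. If $s$ and $t$ are in the same level set, then $c_{s+j}=c_{t+j}$ for all $j$, and so the least period $P$ divides $s-t$. Every $P$-periodic sequence is therefore constant on level sets, which proves the claim.

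\medskip\noindent\textbf{The last coordinate.} We may assume $\eps<1$. Let $x\in W$ attain the maximum in \eqref{eq:gain}. It is nonconstant because $\Lambda(c)>1$ by Proposition~\ref{prop:gain}(i). Since $\psi_x(0)=\Lambda(c)$ and $\psi_x(-\infty)=-1$, there is a largest $E_1<0$ with $\psi_x(E_1)=\Lambda(c)-\eps$. The mean value theorem gives $E\in(E_1,0)$ with $\psi_x'(E)>0$ and $\psi_x(E)>\Lambda(c)-\eps$. Appending this coordinate yields a stable cycle with $N\le2P+1$, $M\in\cM$ and $\|\lambda\|_\infty>\Lambda(c)-\eps$.

By the implicit function theorem, a stable cycle persists when $M$ is replaced by a nearby product $DH$. The change of variables $(g,m,v)\mapsto(D^{-1}g,D^{-1}m,D^{-2}v)$ leaves $u$ unchanged and turns it into a stable cycle of $(H,\lambda)$. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}

Let $\bar\tau_t$ and $\bar u_t$ be the iterates and updates of scalar Adam on the loss $\ell(\tau)$, started at $\bar\tau_0=0$. These updates are positive, and they tend to one by Lemma~\ref{lem:ema}. Put $\underline u=\frac12\inf_t\bar u_t>0$. For $0<\delta\le\underline u$, call a sequence $(\tau_t)$ \emph{$\delta$-regular} if
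\begin{align}\label{eq:regular}
|\tau_0|\le\delta\qquad\text{and}\qquad\Big|\frac{\tau_{t+1}-\tau_t}{\eta_t}-\bar u_t\Big|\le\delta\quad\text{for all }t\ge0.
\end{align}
In that case $\underline u\eta_t\le\tau_{t+1}-\tau_t\le2\alpha\eta_t$.

Call a point $z=(z^0,z')\in\RR\times\RR^N$ \emph{steep} if $z^0\ge1+\alpha\|z'\|_1/\underline u$. For a finite family $\cD$ of steep points with positive rational weights $\omega_z$, let
\begin{align*}
G_\cD(w)=\sum_{z\in\cD}\omega_z|\ell'(\la w,z\ra)|\,z'.
\end{align*}
This is the $\theta$-part of the negative gradient of the weighted loss at $w=(\tau,\theta)$. We first treat $(\tau_t)$ as a given regular sequence. At the end, we add a point that forces it to be regular.

\medskip\noindent\textbf{The moving quadratic.} Multiplying $H$ by a positive number only rescales the cycle. We may thus assume that $H=\sum_{i=1}^Nh_ih_i^\top$ with $\|h_i\|_1(\|\lambda\|_\infty+1+\alpha/\underline u)\le1$. For $\|\lambda'-\lambda\|_\infty\le1$, the $2N$ points
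\begin{align*}
(2\pm\la h_i,\lambda'\ra,\ \mp h_i),\qquad i=1,\dots,N,
\end{align*}
are steep. Let $\cD_*$ consist of these points with unit weights. With $\xi=\lambda'\tau-\theta$,
\begin{align}\label{eq:quad}
G_{\cD_*}(\tau,\theta)=\sum_ih_i\int_{-\la h_i,\xi\ra}^{\la h_i,\xi\ra}\ell''(2\tau+s)\,ds=2\ell''(2\tau)\big(H\xi+O(\|\xi\|^2)\big).
\end{align}
The estimate holds for bounded $\xi$, uniformly in $\tau$ and $\lambda'$, because $\log\ell''$ is Lipschitz.

\medskip\noindent\textbf{A planned initial segment.} Let $(g_t^*,m_t^*,v_t^*)$ be the cycle and $u_t^*$ its updates. Define $g_0^\circ=(1,\dots,1)$ and $g_t^\circ=g_t^*$ for $t\ge1$. Let $m_t^\circ,v_t^\circ,u_t^\circ$ be obtained from these gradients by \eqref{eq:adam}, starting from zero moments. Their differences from $m_t^*,v_t^*,u_t^*$ tend to zero. Put $\bar\theta_t=\sum_{s<t}\eta_su_s^\circ$.

The sums $\sum_{s<t}c_s(u_s^*-\lambda)=H^{-1}(g_0^*-g_t^*)$ are bounded. Summation by parts therefore gives $\bar\theta_t/S_t\to\lambda$, while $\bar\tau_t/S_t\to1$. For a large multiple $T$ of $2P$, set
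\begin{align*}
\lambda'=\frac{\bar\theta_T+\bar\eta_TH^{-1}g_T^*}{\bar\tau_T},\qquad \bar b=2\bar\eta_T\ell''(2\bar\tau_T),\qquad
\bar s_j=(\bar\theta_j,\ \bar b\,m_{j-1}^\circ,\ \bar b^2v_{j-1}^\circ)\quad(0\le j\le T).
\end{align*}
Then $\lambda'\to\lambda$ as $T\to\infty$. Also $\bar s_0=0$, and one Adam step with the gradient $\bar b\,g_j^\circ$ takes $\bar s_j$ to $\bar s_{j+1}$. For a regular sequence, write $b_t=2\bar\eta_t\ell''(2\tau_t)$. We prove the following statement by downward induction on $j$, for a fixed large $T$.

\begin{quote}
\textbf{Claim $(C_j)$.} There are a weighted family $\cD_j$ of steep points and $\delta_j\in(0,\underline u]$ with the following property. Let $(\tau_t)$ be $\delta_j$-regular. Let $(\theta_j,m_{j-1},v_{j-1})$ be within $\delta_j$ of $\bar s_j$, with $|m_{j-1}|\le\alpha\sqrt{v_{j-1}}$. For $t\ge j$, update $\theta_t$ by \eqref{eq:adam} with $g_t=G_{\cD_j}(\tau_t,\theta_t)+p_t$, where the $p_t$ are arbitrary vectors with $\|p_t\|\le\delta_jb_t$. Then $v_j>0$ and $\theta_t-\lambda'\tau_t\to0$.
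\end{quote}

\noindent\textbf{The case $j=T$.} Take $\cD_T=\cD_*$, and define
\begin{align*}
\hat g_t=H(\lambda'\tau_t-\theta_t)/\bar\eta_t,\qquad \hat m_t=m_t/b_t,\qquad \hat v_t=v_t/b_t^2 .
\end{align*}
Then $u_t=\hat m_t/\sqrt{\hat v_t}$ and
\begin{align*}
\hat g_{t+1}=\frac{\bar\eta_t}{\bar\eta_{t+1}}\Big[\hat g_t-\frac{\eta_t}{\bar\eta_t}H\Big(u_t-\lambda'\frac{\tau_{t+1}-\tau_t}{\eta_t}\Big)\Big].
\end{align*}
While $\hat g_t$ is bounded, \eqref{eq:quad} gives $g_t/b_t=\hat g_t+O(\bar\eta_t+\delta_T)$. Moreover, $b_{t+1}/b_t\to1$ uniformly over regular sequences. Fix a compact neighborhood of the cycle on which $v>0$. While $(\hat g_t,\hat m_t,\hat v_t)$ lies in it, this triple obeys \eqref{eq:track} for $(H,\lambda)$ up to an additive error $O(\delta_T)+o(1)$. Here $o(1)$ refers to $T\to\infty$ and is uniform over $t\ge T$.

By the choice of $\lambda'$, for fixed $T$ and sufficiently small $\delta_T$, the triple at time $T$ equals $(g_T^*,m_T^\circ,v_T^\circ)+O(\bar\eta_T)$. Its distance from the cycle is thus also $o(1)$. Choose $T$ large, with $\|\lambda'-\lambda\|_\infty\le\min\{\eps,1\}$, and then choose $\delta_T$ small. Lemma~\ref{lem:robust} keeps the triple in the neighborhood forever. Hence $\lambda'\tau_t-\theta_t=O(\bar\eta_t)$, which proves $(C_T)$.

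\medskip\noindent\textbf{From $j+1$ to $j$.} Put $\bar w_j=(\bar\tau_j,\bar\theta_j)$ and $z'=\bar b\,g_j^\circ-G_{\cD_{j+1}}(\bar w_j)$. Form $\cD_j$ by adding the point $z=(K,z')$, with a rational weight $\omega$ such that
\begin{align*}
1-\iota\le\omega|\ell'(\la\bar w_j,z\ra)|\le1 .
\end{align*}
We choose $\iota$, $K$ and $\delta_j$ in this order.

For every $K$, we have $\|G_{\cD_j}(\bar w_j)-\bar b\,g_j^\circ\|\le\iota\|z'\|$. Choose $\iota\in(0,1)$ so small that a step from $\bar s_j$ with any gradient this close to $\bar b\,g_j^\circ$ has $v_j>0$ and lands within $\delta_{j+1}/2$ of $\bar s_{j+1}$. This is possible since $v_j^\circ>0$.

For large $K$, the point $z$ is steep and $\la\bar w_j,z\ra\ge0$, because either $\bar\tau_j>0$ or $\bar w_j=0$. Recall that $|\ell'(q)|\le e^{-q}$ for all $q$, and $|\ell'(q)|\ge e^{-q}/2$ for $q\ge0$. Provided that $|\la w_j-\bar w_j,z\ra|\le1$, we get for all $t>j$
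\begin{align*}
\omega|\ell'(\la w_t,z\ra)|\le2e^{-\la w_t-\bar w_j,z\ra}\le2\exp\big(1-(K\underline u-\alpha\|z'\|_1)(S_t-S_j)\big).
\end{align*}
On the other hand, $|\tau_t|\le\underline u+2\alpha S_t$ and $S_t=\Omega(\log t)$. So $b_t\ge e^{-CS_t}$ for all $t\ge1$, with $C$ independent of $K$ and of the regular sequence. For $t>j$ we also have $S_t-S_j\ge(\eta_j/S_{j+1})S_t$ and $S_t\ge\eta_0$. Hence we can fix $K$ so large that the new point contributes at most $\delta_{j+1}b_t/2$ to the gradient at every time $t>j$.

Finally, choose $\delta_j\le\delta_{j+1}/2$ small. By continuity, we then have $|\la w_j-\bar w_j,z\ra|\le1$ and $v_j>0$, and the state at time $j+1$ is within $\delta_{j+1}$ of $\bar s_{j+1}$. For $t>j$, absorb the contribution of $z$ into $p_t$. Now $(C_{j+1})$ applies and proves $(C_j)$.

\medskip\noindent\textbf{Making $\tau_t$ regular.} Add the point $(1,0)$ to $\cD_0$, with a large integer weight $\Gamma$. Clearing denominators and repeating points gives an ordinary data set. A common positive factor in the loss does not affect Adam, so we keep the present normalization. All points have first entry at least one, and $(1,0)$ is among them, so $\gamma=1$.

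The added point does not enter the $\theta$-gradient. For $w_0$ near zero, that gradient has no zero entry, by the choice of $\iota$ at $j=0$. The $\tau$-entry of $g_0$ is positive. Thus Assumption~\ref{as:data} holds and the iterates are well defined.

We verify \eqref{eq:regular} with $\delta=\delta_0$ by induction on $t$. Suppose that it holds for the steps before $t$. For a steep point $z$, each of these steps increases $\la w,z\ra-\tau$ by at least $\eta_s((z^0-1)\underline u-\alpha\|z'\|_1)\ge0$. If $w_0$ is small, we therefore have $\la w_s,z\ra\ge\tau_s-1$ for all $s\le t$ and $z\in\cD_0$. The $\tau$-entry of $g_s$ is then
\begin{align*}
\Gamma|\ell'(\tau_s)|\big(1+O(1/\Gamma)\big),\qquad s\le t,
\end{align*}
with a constant depending only on $\cD_0$. As these gradients are positive, the $\tau$-entry of $u_t$ equals $(1+O(1/\Gamma))\hat u_t$, where $\hat u_t$ is the update computed from the gradients $|\ell'(\tau_s)|$.

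Since $|\tau_{s+1}-\tau_s|\le\alpha\eta_s$, Lemma~\ref{lem:ema} gives a time $t_1$, independent of $\Gamma$ and $w_0$, after which $\hat u_t$ and $\bar u_t$ are both within $\delta_0/3$ of one. This closes the induction for $t\ge t_1$ if $\Gamma$ is large. For the finitely many $t<t_1$, the $\tau$-entry of $u_t$ tends to $\bar u_t$ as $\Gamma\to\infty$ and $w_0\to0$, by continuity. Thus, for one large $\Gamma$ and all small $w_0$, the sequence $(\tau_t)$ is $\delta_0$-regular. In particular $\tau_t\to\infty$, and $(C_0)$ with $p_t=0$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:gain} and Calculation Details}\label{app:gain}

\noindent\textbf{Part (i).} For $x\in\RR^P$, we have $U(1+sx)=1+s(A_1-A_2)x+O(s^2)$. With the shift $(Lx)_t=x_{t-1}$,
\begin{align*}
A_1-A_2=(\beta_2-\beta_1)(\mathrm{Id}-L)(\mathrm{Id}-\beta_1L)^{-1}(\mathrm{Id}-\beta_2L)^{-1}.
\end{align*}
The range of this operator consists of all zero-sum sequences. Choose $x$ with $(A_1-A_2)x=c-\bar c$, where $\bar c$ is the mean of $c$. Since $\la c-\bar c\ra_c>0$, a small $s>0$ shows that $\Lambda(c)>1$.

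For the upper bound, let $g\ne0$ be periodic, and let $\bar X$ be the mean of $U(g)^2/\kappa^2$. The inequality \eqref{eq:phi} holds for the steady-state moments, and $r_t$ has mean $\log(1/\beta_2)$. By concavity, $\bar X\le\Phi(\nu\bar X,\log(1/\beta_2))$. Lemma~\ref{lem:realize} with $Q=1$ gives $\kappa^2\bar X\le1$, and the Cauchy--Schwarz inequality yields the bound.

\medskip\noindent\textbf{Part (ii).} Fix $q>1$ and integers $1\le K<P$. Let $g$ be $P$-periodic, with $g_t=q^t$ for $0\le t<K$ and $g_t=0$ for $K\le t<P$. Let $c_t=(1+\delta)^{-d_t}$, where $d_t$ is the distance from $t$ to $\{0,\dots,K-1\}+P\mathbb Z$. This pattern is $\delta$-slow. Since $U(g)\ge0$,
\begin{align*}
\Lambda(c)\ge\frac{\sum_{t<K}U(g)_t}{K+2/\delta},\qquad\text{and}\qquad
\lim_{P\to\infty}U(g)_t=\kappa\,\frac{\sum_{j\le t}(\beta_1/q)^j}{\big(\sum_{j\le t}(\beta_2/q^2)^j\big)^{1/2}}\quad(0\le t<K).
\end{align*}
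Letting $P\to\infty$ and then $K\to\infty$, we see that the supremum is at least $\kappa\sqrt{1-\beta_2/q^2}/(1-\beta_1/q)$. If $\beta_1>0$, this equals $\alpha$ at $q=\beta_2/\beta_1$. If $\beta_1=0$, it tends to $\alpha$ as $q\to\infty$.

\medskip\noindent\textbf{Part (iii).} Let $h$ be the positive multiple of $c$ with mean square one, so that $h_t-f(t/P)\to0$ uniformly in $t$ as $P\to\infty$. Define $g>0$ by $g_0=1$ and $g_{t-1}/g_t=\beta_2^{(h_t^2-1)/2}$. This sequence is $P$-periodic. By Lemma~\ref{lem:speed}, $\Lambda(c)\ge\la U(g)\ra_c$, even if $P$ is not the least period of $c$.

For each fixed $j$, uniform continuity gives $g_{t-j}/g_t-\beta_2^{j(h_t^2-1)/2}\to0$ uniformly in $t$. Moreover,
\begin{align*}
\beta_1^j\,g_{t-j}/g_t\le\nu^{j/2},\qquad \beta_2^j(g_{t-j}/g_t)^2\le\beta_2^{j\min_sh_s^2}.
\end{align*}
By dominated convergence, $U(g)_t-\varphi(f(t/P))\to0$ uniformly. Passing to the limit in the Riemann sums proves the claim. \qed

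\medskip\noindent\textbf{The cosine example.} Let $(\beta_1,\beta_2)=(0.9,0.999)$ and $0<h\le\sqrt3$. The first factor of $\varphi(h)$ is at least $0.1/0.1009$. The second is at least $0.999h$, because
\begin{align*}
1-\beta_2^{h^2}=\int_{\beta_2}^1h^2s^{h^2-1}\,ds\ge h^2\beta_2^2(1-\beta_2).
\end{align*}
Hence $\varphi(h)\ge0.99h$. The function $0.55+0.45\cos(2\pi s)$ has mean $0.55$ and mean square $0.40375$, so its normalized version satisfies $f^2<3$. Since $\sqrt{0.40375}/0.55=1.155\ldots$, parts (i) and (iii) give $1.14\le\Lambda(c)\le1.16$ for all large $P$.

\section{Technical Lemmas}

\begin{lemma}\label{lem:ema}
Let $\beta\in[0,1)$, $p_t>0$ and $|\log(p_{t+1}/p_t)|\le\epsilon_t\to0$. Then
\begin{align*}
q_t:=\frac{1-\beta}{p_t}\sum_{j=0}^t\beta^jp_{t-j}\to1,
\end{align*}
at a rate that depends only on $\beta$ and the sequence $(\epsilon_t)$.
\end{lemma}

\begin{proof}
We have $q_0=1-\beta$ and $q_{t+1}=\beta(p_t/p_{t+1})q_t+1-\beta$. Therefore $|q_{t+1}-1|\le\beta e^{\epsilon_t}|q_t-1|+e^{\epsilon_t}-1$. The factor $\beta e^{\epsilon_t}$ is eventually below $(1+\beta)/2$, and $e^{\epsilon_t}-1\to0$.
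\end{proof}

The last two lemmas are standard. The first is a discrete form of the averaging principle \citep{sanders}.

\begin{lemma}\label{lem:avg}
Consider the map $(s,f)\mapsto(s+\rho G(s,f,\rho),K(s,f,\rho))$, where $G$ and $K$ are smooth near $(s_*,f_*,0)$. Suppose that $K(s_*,f_*,0)=f_*$ and that $\partial_fK(s_*,f_*,0)$ has spectral radius below one. Let $f=h(s)$ be the local solution of $K(s,f,0)=f$. Suppose that the averaged field $\bar G(s)=G(s,h(s),0)$ vanishes at $s_*$, and that all eigenvalues of its Jacobian $B$ at $s_*$ have negative real part. Then for all small $\rho>0$, the map has a fixed point within $O(\rho)$ of $(s_*,f_*)$ at which its Jacobian has spectral radius below one.
\end{lemma}

\begin{proof}
Replacing $f$ by $f-h(s)$, we may assume that $K(s,0,0)=0$. The Jacobian of $(G,K-f)$ at $(s_*,0,0)$ is block triangular and invertible, so the implicit function theorem gives the fixed point. The Jacobian of the map there is
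\begin{align*}
\begin{pmatrix}\mathrm{Id}+\rho B+O(\rho^2)&O(\rho)\\O(\rho)&\partial_fK(s_*,0,0)+O(\rho)\end{pmatrix}.
\end{align*}
Choose norms and $\iota>0$ such that $\|\mathrm{Id}+\rho B\|\le1-\iota\rho$ for small $\rho$, and $\|\partial_fK(s_*,0,0)\|\le1-\iota$. In the norm $\|s\|+\sqrt\rho\|f\|$, the matrix has norm at most $\max\{1-\iota\rho+O(\rho^{3/2}),\,1-\iota+O(\sqrt\rho)\}<1$.
\end{proof}

\begin{lemma}\label{lem:robust}
For every neighborhood of a stable cycle, there is $\iota>0$ with the following property. Suppose that a sequence starts, at a multiple of $2P$, within $\iota$ of the corresponding point of the cycle. Suppose also that each step from a state in the neighborhood obeys \eqref{eq:track} up to an additive error of at most $\iota$. Then the sequence never leaves the neighborhood.
\end{lemma}

\begin{proof}
In a suitable norm, the $2P$-step map contracts by a factor $q<1$ on a ball of radius $r$ around its fixed point. Take $r$ so small that the intermediate exact iterates of this ball lie in the interior of the neighborhood. Over one period, the errors change these iterates by at most $C\iota$. For small $\iota$, the perturbed iterates remain in the neighborhood and $qr+C\iota\le r$. The sequence therefore returns to the ball after every period.
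\end{proof}

\end{document}
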